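# Pontryagin maximum principle with switching conditions at two-branched instants for Caputo fractional optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control problem of Bergounioux and Bourdin, which has a nonlinear Caputo state equation (here of order $0<\alpha<1$), a Bolza cost, a control constraint and mixed initial/final state constraints. We add to their Pontryagin maximum principle two conditions that hold at individual instants, and not merely almost everywhere. They require the data and their state derivatives to be locally Lipschitz. They apply at every interior instant near which the optimal control acts as a measurable mixture of two $\alpha$-Hölder controls, called branches. This covers all interior instants of single-input control-affine problems with a compact control interval. Both conditions concern an explicit number $A$ computed from a multiplier. If $A>0$ for every multiplier, then the control follows a single branch on each side of the instant. If $A<0$ for some multiplier, then the mixing weight is Hölder continuous near the instant. Hence switchings between the branches can accumulate only where $A$ vanishes for some multiplier. When the initial state is fixed and the final state is free, the first conclusion needs only continuity of the branches at the instant. Both conclusions are false for $\alpha=1$.

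**Key words.** Optimal control; fractional calculus; Pontryagin maximum principle; terminal constraints; switching times; chattering; needle-like variations; Riesz potential.

**AMS subject classifications.** 49K15; 49K30; 49N60; 26A33; 34A08.

## 1. Introduction

The Pontryagin Maximum Principle (PMP) asserts that an optimal control maximizes a Hamiltonian at almost every time. It says little about how the control passes from one maximizer to another. For ordinary differential equations this passage can be complicated. Optimal controls typically jump when they enter a singular arc of first order, and they may switch infinitely often in a bounded interval. The latter behavior is called chattering, or the Fuller phenomenon (see [18]).

### 1.1. Necessary conditions in a fractional context

Bergounioux and Bourdin [3, Theorem 3.12] proved a PMP for nonlinear Caputo systems with a closed control set and general terminal constraints. Lin and Yong [9] obtained a PMP for weakly singular Volterra equations, and Moon [10] added terminal and running state constraints. These are first-order results.

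Conditions of higher order are also known. Bourdin and Ferreira [4] proved the Legendre condition in the fractional calculus of variations. Gasimov and Mahmudov [7] gave an integral second-order condition for Volterra equations without terminal constraints. The work closest to ours is that of Yusubov and Mahmudov [16, 17], where the initial state is fixed and the final state is free. They expand the cost of a needle of width $\delta$ up to order $\delta^{1+\alpha}$. For a singular control this gives, almost everywhere,

$$
\big\langle \partial_xH(v)-\partial_xH(u^*(t)),\ f(v)-f(u^*(t))\big\rangle\le 0, \tag{1.1}
$$

where $v$ is another maximizer of the Hamiltonian $H$ and $f$ is the dynamic. Such a condition is empty for a control that is the unique maximizer almost everywhere, even if this control chatters. We know of no earlier criterion excluding chattering for nonlinear Caputo problems with terminal constraints.

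### 1.2. Contributions of the paper

Our main result, Theorem 3.4, strengthens the conclusion of the PMP of [3] for $0<\alpha<1$. Assume that the data and their state derivatives are locally Lipschitz. Assume also that, near an interior instant $t_0$, the optimal control acts as a mixture of two $\alpha$-Hölder controls $u_0,u_1$ with an arbitrary measurable weight $\vartheta$. Let $A_\lambda(t_0)$ be the left-hand side of (1.1) for the values $u_1(t_0),u_0(t_0)$ and a multiplier $\lambda$. We prove the following.

- If $A_\lambda(t_0)>0$ for every multiplier, then $\vartheta$ is constant, equal to $0$ or $1$, on each side of $t_0$.
- If $A_\lambda(t_0)<0$ for some multiplier, then $\vartheta$ is Hölder continuous near $t_0$.

The terminal constraints are as general as in [3]. We assume no normality, controllability or analyticity, and no piecewise continuity of the control. The first statement discards extremals that satisfy the PMP and are nowhere singular (Section 4.1). The second one holds for all extremals.

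The first statement rests on two arguments. We magnify the control around two close switching times and show that the limit problem always admits a strict improvement, of order $\delta^{1+\alpha}$. This improvement violates the terminal constraints at the larger order $\delta$. We then repair the violation by spreading it over $\nu$ other switching times, at a cost of order $\nu^{-\alpha}\delta^{1+\alpha}$. A chattering control provides as many such times as we need.

Several tools are borrowed. Relaxation combined with Brouwer's theorem is classical [14], and so is the increment method used in [16, 17]. The comparison with translates in Lemma B.1 adapts an idea from the theory of nonlocal minimal surfaces [5, 12]. Our two cases are related to the unstable and to the two-phase fractional obstacle problems [2, 1], although we use no result from those papers.

### 1.3. Organization of the paper

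Section 2 collects the fractional calculus we need. Section 3 states the results, Section 4 gives two examples, and Section 5 lists what remains open. The proofs are in Appendix A. They use two lemmas on Riesz potentials, proved in Appendix B.

## 2. Basics on fractional calculus

We fix $a<b$, $0<\alpha<1$ and an arbitrary exponent $\gamma$ with $\alpha<\gamma<\min(2\alpha,1)$. The letter $C$ denotes constants that may change from line to line.

### 2.1. Riemann–Liouville and Caputo operators

Let $K_+(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $K_+(t)=0$ otherwise. Put
$$K_-(t)=K_+(-t),\qquad K=K_++K_-,\qquad W_r(t)=\frac{(b-t)^{r-1}}{\Gamma(r)}\quad(r>0).$$
For $y\in \mathrm L^1(a,b)$, extended by zero, the fractional integrals are $\mathrm I^\alpha_{a+}[y]=K_+*y$ and $\mathrm I^\alpha_{b-}[y]=K_-*y$. Other positive orders are defined in the same way. The left Caputo and right Riemann–Liouville derivatives are
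$${}_{\rm c}\mathrm D^\alpha_{a+}[x]=\frac{d}{dt}\mathrm I^{1-\alpha}_{a+}[x-x(a)],\qquad \mathrm D^\alpha_{b-}[p]=-\frac d{dt}\mathrm I^{1-\alpha}_{b-}[p].$$
They are defined on the spaces ${}_{\rm c}\mathcal{AC}^\alpha_{a+}$ and $\mathcal{AC}^\alpha_{b-}$ of continuous $x$, respectively integrable $p$, for which the differentiated function is absolutely continuous.

We use the following facts (see [3, Section 2] and [11]). For bounded $y$, the equation ${}_{\rm c}\mathrm D^\alpha_{a+}[x]=y$ is equivalent to $x=x(a)+\mathrm I^\alpha_{a+}[y]$. For integrable $q$,

$$
\mathrm D^\alpha_{b-}[p]=q,\quad \mathrm I^{1-\alpha}_{b-}[p](b)=p_b
\quad\Longleftrightarrow\quad p=W_\alpha p_b+\mathrm I^\alpha_{b-}[q]. \tag{2.1}
$$

The fractional Gronwall lemma [15] states that $y\le z+L\,\mathrm I^\alpha_{a+}[y]$ implies $y\le z+C\,\mathrm I^\alpha_{a+}[z]$ for nonnegative integrable $y,z$. Here $C$ depends only on $L$, $\alpha$ and $b-a$.

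### 2.2. The Riesz kernel

We write $K(\eta,\zeta)=\iint K(t-\tau)\eta(t)\zeta(\tau)\,dt\,d\tau$, so that $\int\eta\,(K_+*\eta)=\frac12K(\eta,\eta)$. For $s,t\in[a,b]$ and $h=|t-s|$, set
$$\kappa_{s,t}(\tau)=|K_+(t-\tau)-K_+(s-\tau)|+|K_-(t-\tau)-K_-(s-\tau)|.$$
The mean value theorem and a change of scale give

$$
\kappa_{s,t}(\tau)\le Ch|\tau-s|^{\alpha-2}\quad\text{if }|\tau-s|\ge2h,\qquad \int_{\mathbb R}\kappa_{s,t}=Ch^\alpha. \tag{2.2}
$$

Splitting the integrals at $|\tau-s|=2h$, we get

$$
\int_a^b\kappa_{s,t}(\tau)|\tau-s|^\alpha d\tau\le Ch^\gamma,\qquad \int_a^b\kappa_{s,t}(\tau)|\tau-s|\,d\tau\le Ch. \tag{2.3}
$$

By (2.2), integrals of order $\alpha$ of bounded functions are $\alpha$-Hölder.

The Fourier transform of $K$ is $2\cos(\pi\alpha/2)|\xi|^{-\alpha}$. Thus, for bounded $\eta$ with compact support,

$$
(-\Delta)^{\alpha/2}(K*\eta)=2\cos(\pi\alpha/2)\,\eta. \tag{2.4}
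$$

Finally, $(-\Delta)^{\alpha/2}$ maps bounded $\gamma$-Hölder functions on $\mathbb R$ to $(\gamma-\alpha)$-Hölder functions [13, Proposition 2.5].

## 3. Main results and comments

### 3.1. Framework, terminology and assumptions

Let $\beta>0$. We consider the problem

$$
\text{(OCP)}\qquad
\begin{cases}
\text{minimize}&\varphi(x(a),x(b))+\mathrm I^\beta_{a+}[F(x,u,\cdot)](b),\\
\text{subject to}&x\in{}_{\rm c}\mathcal{AC}^\alpha_{a+}([a,b],\mathbb R^n),\quad u\in \mathrm L^\infty([a,b],\mathbb R^m),\\
&{}_{\rm c}\mathrm D^\alpha_{a+}[x](t)=f(x(t),u(t),t)\quad\text{a.e.},\\
&g(x(a),x(b))\in \mathrm S,\qquad u(t)\in \mathrm U\quad\text{a.e.}
\end{cases}
$$

The first hypothesis below is always in force. The second is assumed only where stated.

**(H1)** The set $\mathrm U\subset\mathbb R^m$ is nonempty, and $\mathrm S\subset\mathbb R^j$ is nonempty and convex. The maps $\varphi,g$ are of class $\mathcal C^1$. The maps $f,F$ and their state derivatives $\partial_1f,\partial_1F$ are continuous on $\mathbb R^n\times\mathbb R^m\times[a,b]$.

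**(H2)** The maps $D\varphi$, $Dg$, $f$, $F$, $\partial_1f$, $\partial_1F$ are locally Lipschitz in all their variables.

The *free endpoint case* is the one where $g(x_a,x_b)=x_a$ and $\mathrm S$ is a point. From now on $(x^*,u^*)$ is an optimal solution to (OCP).

**Definition 3.1.** The control $u^*$ is *two-branched* at $t_0\in(a,b)$ if there are an open interval $J\ni t_0$, a measurable *weight* $\vartheta:J\to[0,1]$ and bounded measurable *branches* $u_0,u_1:J\to\overline{\mathrm U}$, continuous at $t_0$, such that

$$
(f,F)(x,u^*(t),t)=(1-\vartheta(t))\,(f,F)(x,u_0(t),t)+\vartheta(t)\,(f,F)(x,u_1(t),t) \tag{3.1}
$$

for almost every $t\in J$ and all $x\in\mathbb R^n$. The branches are *Hölder* if they are $\alpha$-Hölder on $J$.

The instant $t_0$ is *elementary* if, for some $\rho>0$, the weight is a.e. equal to a constant in $\{0,1\}$ on each of the intervals $(t_0-\rho,t_0)$ and $(t_0,t_0+\rho)$. The two constants may differ.

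*Remark 3.2.* If $(f,F)$ is affine in $u$ and $\mathrm U$ is a segment, then every control is two-branched at every instant, with constant branches. The same holds for arbitrary $(f,F)$ if $\mathrm U$ has two points.

For any data, $u^*$ is two-branched at $t_0$ if it has exactly two essential cluster values $v_0,v_1$ there. Indeed, modify $u^*$ on a null set so that its distance to $\{v_0,v_1\}$ tends to zero at $t_0$. Let $\vartheta(t)\in\{0,1\}$ be the index of the value nearest to $u^*(t)$. Then take $u_i=u^*$ on $\{\vartheta=i\}\setminus\{t_0\}$ and $u_i=v_i$ elsewhere. Further cases are given in Remark 3.8.

### 3.2. Sensitivity analysis of the state equation

We abbreviate $f[t,v]=f(x^*(t),v,t)$, and similarly for $F$ and the state derivatives. Let $M_a,M_b$ be the two partial Jacobians of $(\varphi,g)$ at $(x^*(a),x^*(b))$, and let $e_0=(1,0,\dots,0)^\top\in\mathbb R^{1+j}$.

To treat all multipliers at once, we use a $(1+j)\times n$ adjoint matrix $P$, defined by

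$$
P=W_\alpha M_b+\mathrm I^\alpha_{b-}\big[\mathbf G[\cdot,u^*]\big],\qquad
\mathbf G[t,v]=P(t)\,\partial_1f[t,v]+W_\beta(t)\,e_0\,\partial_1F[t,v]. \tag{3.2}
$$

Since $\mathrm I^\alpha_{b-}[W_r]=W_{r+\alpha}$, the Neumann series gives a unique integrable solution, and $|P|\le CW_\alpha$. By (2.2), $P$ is locally $\alpha$-Hölder on $[a,b)$. We also set
$$\mathbf H[t,v]=P(t)f[t,v]+W_\beta(t)F[t,v]\,e_0,\qquad B=M_a+M_b+\int_a^b\mathbf G[t,u^*(t)]\,dt.$$

Only trajectories uniformly close to $x^*$ will be compared with $x^*$. We may therefore multiply $f$ and $F$ by a smooth compactly supported function of $x$ that equals $1$ near the range of $x^*$. All state equations below then have unique global solutions.

A *perturbation* $\pi$ consists of a vector $\xi\in\mathbb R^n$, finitely many bounded measurable controls $v_i$ with values in $\overline{\mathrm U}$, and measurable coefficients $\theta_i\ge0$ with $\sum_{i\ge1}\theta_i\le1$. We put $v_0=u^*$ and $\theta_0=1-\sum_{i\ge1}\theta_i$. The relaxed state and the vector of cost and constraints are
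$$x_\pi=x^*(a)+\xi+\mathrm I^\alpha_{a+}\Big[\sum_{i\ge0}\theta_if(x_\pi,v_i,\cdot)\Big],$$
$$\mathbf E(\pi)=(\varphi,g)(x_\pi(a),x_\pi(b))+e_0\int_a^bW_\beta\sum_{i\ge0}\theta_iF(x_\pi,v_i,t)\,dt.$$
Let $\mathbf E^*$ be the unperturbed value. For $\Phi\in\{f,\mathbf H,\mathbf G\}$, write
$$\Delta\Phi(t)=\sum_i\theta_i(t)\big(\Phi[t,v_i(t)]-\Phi[t,u^*(t)]\big).$$

We consider families of perturbations indexed by $\delta\to0$, with uniformly bounded controls, and we always set $\varepsilon=\delta^{1+\alpha}$.

- A family is *slow* if $|\xi|+\sum_{i\ge1}\|\theta_i\|_\infty=O(\varepsilon)$. Its *effect* is $\mathbf L=B\xi+\int_a^b\Delta\mathbf H$.
- A family is a *needle at* $s\in(a,b)$ if $\xi=0$ and the $\theta_i$, $i\ge1$, vanish outside an interval of length $O(\delta)$ whose center tends to $s$. Its *effect* is

$$
\mathbf D=\int_a^b\Delta\mathbf H\,dt+\int_a^b\Delta\mathbf G\;\mathrm I^\alpha_{a+}[\Delta f]\,dt. \tag{3.3}
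$$

We superpose a slow family and needles at distinct points by setting the slow coefficients to zero on the intervals of the needles.

**Proposition 3.3.** *Let $\pi$ be the superposition of a slow family and of $q\ge0$ needles at distinct points. If $q\ge1$, assume (H2). Then $x_\pi\to x^*$ uniformly, and*
$$\mathbf E(\pi)-\mathbf E^*=\mathbf L+\mathbf D_1+\dots+\mathbf D_q+o(\varepsilon).$$
*Both statements are uniform over slow families that satisfy common bounds.*

The proof is in Appendix A.1.

### 3.3. Pontryagin maximum principle with switching conditions

The Hamiltonian is
$$H(x,u,p,p^0,t)=\langle p,f(x,u,t)\rangle+p^0W_\beta(t)F(x,u,t).$$
Given $(p,p^0)$, we write $H[t,v]=H(x^*(t),v,p(t),p^0,t)$, and similarly for $\partial_1H$. The normal cone to $\mathrm S$ is denoted by $\mathcal N_{\mathrm S}$.

**Theorem 3.4.** *Let $0<\alpha<1$ and $\beta>0$, assume (H1), and let $(x^*,u^*)$ be an optimal solution to (OCP). There exist $\lambda=(p^0,\Psi)\in\mathbb R^{1+j}\setminus\{0\}$ with $p^0\le0$, and $p\in\mathcal{AC}^\alpha_{b-}$, such that the following conditions hold.*

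(i) *Adjoint equation: $\mathrm D^\alpha_{b-}[p](t)=\partial_1H[t,u^*(t)]$ for almost every $t$.*

(ii) *Maximization condition: $H[t,u^*(t)]=\max_{v\in\mathrm U}H[t,v]$ for almost every $t$.*

(iii) *Transversality conditions: with $g$ and all derivatives evaluated at $(x^*(a),x^*(b))$, one has $-\Psi\in\mathcal N_{\mathrm S}[g]$ and*
$$\mathrm I^{1-\alpha}_{b-}[p](a)=-p^0\partial_1\varphi-\partial_1g^\top\Psi,\qquad \mathrm I^{1-\alpha}_{b-}[p](b)=p^0\partial_2\varphi+\partial_2g^\top\Psi.$$

*Let $\Lambda$ be the set of all such multipliers $\lambda$; each of them determines $p$. Put*
$$A_\lambda(t;v,w)=\big\langle\partial_1H[t,v]-\partial_1H[t,w],\ f[t,v]-f[t,w]\big\rangle.$$
*Assume now (H2). Let $t_0\in(a,b)$ be any instant at which $u^*$ is two-branched, and let $A_\lambda(t_0)=A_\lambda(t_0;u_1(t_0),u_0(t_0))$.*

(iv) *Accumulation condition. Suppose that the branches are Hölder, or that the problem is in the free endpoint case. If $t_0$ is not elementary, then $\lambda\in\Lambda$ can be selected so that*
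$$A_\lambda(t_0)\le0.$$

(v) *Continuity condition. Suppose that the branches are Hölder. If $A_\lambda(t_0)<0$ for some $\lambda\in\Lambda$, then near $t_0$ the weight $\vartheta$ agrees a.e. with a function that is Hölder continuous of every exponent less than $\min(\alpha,1-\alpha)$.*

The proof occupies Appendices A.2 to A.5.

**Corollary 3.5 (Chattering).** *Assume (H2). Suppose that, near $t_0\in(a,b)$, one has $u^*(t)\in\{u_0(t),u_1(t)\}$ a.e., where $u_0,u_1$ are $\alpha$-Hölder with values in $\overline{\mathrm U}$. Suppose that the switchings accumulate at $t_0$, that is, $t_0$ is not elementary. Then $A_\lambda(t_0)\ge0$ for every $\lambda\in\Lambda$, and $A_\lambda(t_0)=0$ for some $\lambda\in\Lambda$.*

*Proof.* The weight takes its values in $\{0,1\}$ and is not a.e. constant near $t_0$. It therefore has no continuous representative, and (v) gives the first assertion. The second follows from the first and (iv). ∎

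The next result, proved in Appendix A.6, needs no Hölder branches.

**Proposition 3.6.** *Assume (H2) and let $t_0\in(a,b)$.*

(a) *If $u^*$ has essential one-sided limits $v_0,v_1$ at $t_0$, then $A_\lambda(t_0;v_1,v_0)\ge0$ for every $\lambda\in\Lambda$.*

*In the free endpoint case, $\lambda$ is unique up to a positive factor and the following also hold.*

(b) *If $u^*$ has exactly two essential cluster values $v_0,v_1$ at $t_0$ and $A_\lambda(t_0;v_1,v_0)>0$, then $u^*$ has essential one-sided limits at $t_0$.*

(c) *If $t_0$ is a Lebesgue point of $u^*$, then $A_\lambda(t_0;v,u^*(t_0))\le0$ for every maximizer $v$ of $H[t_0,\cdot]$ on $\overline{\mathrm U}$.*

Part (c) is inequality (1.1), but $v$ has to be a maximizer at the single instant $t_0$ only.

*Remark 3.7.* Conditions (i)–(iii) contain [3, Theorem 3.12] for $\alpha<1$. If $g$ is submersive at the optimal endpoints, then (iii) and $\lambda\ne0$ give $(p,p^0)\ne0$. Otherwise one freezes both endpoints, as is done in [3]. For (i)–(iii) we need neither closedness of $\mathrm U$, nor $\beta\ge\alpha$, nor Lipschitz continuity in $u$. These relaxations are a by-product of a standard separation argument. The contribution lies in (iv) and (v).

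*Remark 3.8.* The existence of Hölder branches can often be read from the Hamiltonian at $t_0$, for any one multiplier. If $\mathrm U$ is compact, the maximizers of $H[t,\cdot]$ approach those of $H[t_0,\cdot]$ as $t\to t_0$. Hence Hölder branches exist in each of the following cases.

- $\mathrm U$ is finite and there are at most two maximizers at $t_0$.
- $(f,F)$ is affine in $u$, $\mathrm U$ is a compact convex polytope, and the maximizers at $t_0$ form a vertex or an edge.
- $f,F$ are of class $\mathcal C^2$, $\mathrm U$ is compact, and there are two maximizers at $t_0$, both interior and with negative definite Hessian in $u$. The branches then come from the implicit function theorem, because $x^*$ and $p$ are locally $\alpha$-Hölder.

*Remark 3.9.* The multiplier selected in (iv) may depend on $t_0$. It does not when $\Lambda$ is a ray. In general the inequality in (iv) does not hold for every multiplier (see Section 4.1).

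## 4. Two examples

In both examples $\beta=1$ and $\mathrm U=[0,1]$. The branches are $u_0=0$ and $u_1=1$, and the weight is the control itself.

### 4.1. A fractional bilinear problem

Let $c\in\mathbb R$ and let $e$ be Lipschitz on $[-1,1]$. Consider

$$
\text{minimize }-\int_{-1}^1(cx+e(t))\,u\,dt,\qquad {}_{\rm c}\mathrm D^\alpha_{-1+}[x]=u\in[0,1],\quad x(-1)=0. \tag{4.1}
$$

With $p^0=-1$ we find $p=c\,\mathrm I^\alpha_{1-}[u]$ and $A_\lambda=c$. The switching function is $\phi=c\,K*u+e$.

If $c>0$, every optimal control is bang-bang with locally finitely many switchings in $(-1,1)$. If $c<0$, it is locally Hölder in $(-1,1)$. If $c=0$, the control $\mathbf 1_{\{e>0\}}$ is optimal, and it chatters for suitable $e$. So the alternative $A_\lambda=0$ of Corollary 3.5 does occur.

For $\alpha=1$, add the Mayer cost $c\,x(1)^2/2$. The total cost becomes $-\int eu$, while still $A_\lambda=c$. Hence both (iv) and (v) fail for $\alpha=1$.

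We return to $\alpha<1$, take $c=1$, and construct a chattering extremal. For $k\ge1$, let
$$d_k=4^{-k},\qquad \ell_k=d_k^{3/\alpha},\qquad I_k=[d_k,d_k+\ell_k],\qquad \Omega=\bigcup_kI_k.$$
The potential $Z_k=K*\mathbf 1_{I_k}$ is larger than $z_k=\ell_k^\alpha/\Gamma(1+\alpha)$ in the interior of $I_k$, and smaller than $z_k$ outside $I_k$. Choose cutoffs $0\le\chi_k\le1$ with slope at most $4/d_k$, equal to $1$ on $[3d_k/4,5d_k/4]$ and supported in $[d_k/2,3d_k/2]$. Set
$$e=-\sum_k\big((1-\chi_k)Z_k+z_k\chi_k\big)-\operatorname{dist}(\cdot,\Omega).$$
The $k$-th term has Lipschitz norm $O(\ell_kd_k^{\alpha-2}+\ell_k^\alpha/d_k)=O(d_k)$, so $e$ is Lipschitz. For $u=\mathbf 1_\Omega$ we obtain
$$\phi=\sum_k\chi_k(Z_k-z_k)-\operatorname{dist}(\cdot,\Omega).$$
This function is positive in the interior of $\Omega$ and negative outside $\overline\Omega$. Thus $u$ satisfies (i)–(iii), and it is the unique maximizer outside a countable set. Neither the PMP of [3] nor the almost everywhere condition (1.1) discards it. Condition (iv) at $t_0=0$ shows that it is not optimal.

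The conclusion persists if $x(1)$ is prescribed to be the value reached by $u$. Indeed, a multiplier with $p^0=0$ would have a nonzero multiple of $W_\alpha$ as switching function, which is incompatible with $u$. So $A_\lambda=-p^0>0$ for all multipliers.

Finally, add a state $y$ with $y(-1)=0$ and ${}_{\rm c}\mathrm D^\alpha_{-1+}[y]=\tilde e(t)u$, where $\tilde e=\operatorname{dist}(\cdot,\mathbb R\setminus\Omega)-\operatorname{dist}(\cdot,\Omega)$. Require $y(1)$ to take its largest possible value. Then $\mathbf 1_\Omega$ is the only feasible control, so it is optimal. The multiplier of (4.1), extended by zero, still has $A_\lambda=1$. The selection of the multiplier in (iv) is therefore necessary.

### 4.2. A fractional harvesting problem

Let $G$ be a growth law of class $\mathcal C^2$. We maximize $\int_0^T(x-c)u\,dt$ subject to
$${}_{\rm c}\mathrm D^\alpha_{0+}[x]=G(x)-ux,\qquad x(0)=x_0,\qquad u\in[0,1].$$
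With $p^0=-1$, the switching function is $\phi=(1-p)x-c$, and
$$A_\lambda=-(1-p)x=-(\phi+c).$$
Where $\phi\ne0$, the control is locally constant. Where $\phi=0$, we have $A_\lambda=-c$.

For a positive cost of effort $c$, every optimal effort is therefore locally Hölder in $(0,T)$, whatever $G$ and $\alpha\in(0,1)$ are. In the classical model, by contrast, the effort jumps when the stock reaches its singular level [6]. For $c<0$, every optimal effort is bang-bang with locally finitely many switchings in $(0,T)$.

## 5. Conclusion

Under (H2), at an instant with two Hölder branches, the sign of $A_\lambda$ decides between an isolated switching and a continuous transition, provided that $A_\lambda$ vanishes for no multiplier. Several questions remain open.

- We do not know whether one multiplier can serve in (iv) for all instants.
- The theorem gives no information when $A_\lambda$ vanishes identically, for instance when $\partial_1f$ and $\partial_1F$ do not depend on $u$.
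- We have not treated instants with three or more branches, the instants $a$ and $b$, or running state constraints.
- The Hölder exponent in (v) is not claimed to be optimal.

## Appendix A. Proofs of Section 3

### A.1. Proof of Proposition 3.3

Write $\mathrm I=\mathrm I^\alpha_{a+}$ and $W=W_\alpha+W_\beta$. Let $y=x_\pi-x^*$ and $y_0=\xi+\mathrm I[\Delta f]$. The state equation gives $|y-y_0|\le C\,\mathrm I[|y|]$. By the Gronwall lemma,

$$
|y-y_0|\le C\,\mathrm I[|y_0|]. \tag{A.1}
$$

Let $z={}_{\rm c}\mathrm D^\alpha_{a+}[y]$, so that $y=\xi+\mathrm I[z]$. By (3.2) and Fubini's theorem,
$$M_a\xi+M_by(b)=B\xi+\int_a^bPz\,dt-\int_a^b\mathbf G[t,u^*]\,y\,dt.$$
We expand $\varphi,g,f,F$ to first order in the state and use this identity. The result is

$$
\mathbf E(\pi)-\mathbf E^*=B\xi+\int_a^b\Delta\mathbf H\,dt+\int_a^b\Delta\mathbf G\,y\,dt+\mathcal R, \tag{A.2}
$$

where
$$|\mathcal R|\le C\int_a^bW\mu(|y|)\,dt+C\mu(|\xi|+|y(b)|).$$
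Here $\mu$ is nondecreasing and $\mu(r)=o(r)$. Under (H2) one can take $\mu(r)=r^2$. Moreover $|\Delta\mathbf G|\le CW\sum_{i\ge1}\theta_i$.

If $q=0$, then $\|y\|_\infty=O(\varepsilon)$, and the claim follows.

Let $q\ge1$, and let $s_1,\dots,s_q$ be the centers of the needles. They stay away from each other and from $b$. We have
$$|y_0(t)|\le\rho(t):=C\varepsilon+C\sum_l\delta\,(\delta+|t-s_l|)^{\alpha-1}.$$
The majorant $\rho$ has three properties.

1. The quantities $\rho(b)$, $\mathrm I[\rho](b)$ and $\int W\rho$ are $O(\delta)$, and $\|\rho\|_\infty=O(\delta^\alpha)$.
2. $\|\mathrm I[\rho]\|_\infty=o(\delta^\alpha)$. Indeed, $(1+|t|/\delta)^{\alpha-1}\to0$ in $\mathrm L^r_{\rm loc}$ for every finite $r$, and $\mathrm I$ maps $\mathrm L^r$ to $\mathrm L^\infty$ when $r>1/\alpha$.
3. $\int W\rho^2=o(\varepsilon)$. Near $b$ we have $\rho^2=O(\delta^2)$. Elsewhere we use dominated convergence, since $\delta^{1-\alpha}(\delta+|t|)^{2\alpha-2}$ tends to zero for $t\ne0$ and is at most $|t|^{\alpha-1}$.

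In particular $y\to0$ uniformly. Next, $(\mathrm I[\rho])^2\le C\,\mathrm I[\rho^2]$ by the Cauchy–Schwarz inequality, and $\mathrm I^\alpha_{b-}[W]\le CW$. So (A.1) gives $\int W|y|^2\le C\int W\rho^2=o(\varepsilon)$. Also $|\xi|+|y(b)|=O(\delta)$, and $\delta^2=o(\varepsilon)$ because $\alpha<1$. Hence $\mathcal R=o(\varepsilon)$.

Since $\int|\Delta\mathbf G|=O(\delta)$, property 2 allows us to replace $y$ by $y_0$ in (A.2), with an error $o(\varepsilon)$. In $\int\Delta\mathbf G\,y_0$, the interaction of two different needles is $O(\delta^2)$, and every term involving the slow family is $O(\varepsilon\delta)$. Switching off the slow coefficients on the needles changes $\mathbf L$ by $O(\varepsilon\delta)$. What remains is $\mathbf L+\sum_l\mathbf D_l$. ∎

### A.2. Selection of multipliers and proof of (i)–(iii)

By (2.1) and (3.2), the adjoint equation and the transversality condition at $b$ hold exactly when $p=P^\top\lambda$. In that case
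$$H[t,v]=\langle\lambda,\mathbf H[t,v]\rangle,\qquad\partial_1H[t,v]=\mathbf G[t,v]^\top\lambda,$$
and $\mathrm I^{1-\alpha}_{b-}[p](a)=(B-M_a)^\top\lambda$. So $\Lambda$ is the set of $\lambda=(p^0,\Psi)\ne0$ such that

$$
p^0\le0,\qquad-\Psi\in\mathcal N_{\mathrm S}[g^*],\qquad B^\top\lambda=0,\qquad\langle\lambda,\mathbf H[t,v]-\mathbf H[t,u^*(t)]\rangle\le0 \tag{A.3}
$$

for almost every $t$ and all $v\in\overline{\mathrm U}$, where $g^*=g(x^*(a),x^*(b))$. In particular $\Lambda\cup\{0\}$ is a closed cone.

In the free endpoint case only the first row of $P$ can be nonzero, and $B^\top\lambda=0$ determines $\Psi$ linearly from $p^0$. Any multiplier then has $p^0<0$ and is unique up to a positive factor, and

$$
\mathbf H=(H/p^0)\,e_0. \tag{A.4}
$$

We call $d\in\mathbb R^{1+j}$ *attainable* if, for every $\varsigma>0$, there are a sequence $\delta_k\to0$ and finitely many needles at distinct points, defined along this sequence, such that $|\sum_l\mathbf D_l-\varepsilon_kd|\le\varsigma\varepsilon_k$ for large $k$.

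**Proposition A.1.** *Suppose that $d=0$, or that (H2) holds and $d$ is attainable. Then there is $\lambda\in\Lambda$ with $\langle\lambda,d\rangle\le0$.*

The case $d=0$ proves (i)–(iii).

*Proof.* Let $\mathcal K$ be the convex cone of all finite sums
$$B\xi+\sum_ic_i\int_a^b\big(\mathbf H[t,v_i(t)]-\mathbf H[t,u^*(t)]\big)dt,$$
where $\xi\in\mathbb R^n$, $c_i\ge0$, and the $v_i$ are bounded measurable controls with values in $\mathrm U$. Let
$$\mathcal T=(-\infty,0)\times\{c(z-g^*):c\ge0,\ z\in\mathrm S\}.$$
We claim that $-d$ is not interior to the convex set $\mathcal K-\mathcal T$.

Suppose that it is. Then there are $\varsigma>0$ and $k_l\in\mathcal K$, $\tau_l\in\mathcal T$, for $0\le l\le j+1$, such that the points $d+k_l-\tau_l$ are the vertices of a simplex containing the closed ball $\overline{\mathrm B}(0,3\varsigma)$.

Let $\sigma=(\sigma_l)$ range over the standard simplex. Multiply the vector $\xi$ and the coefficients $c_i$ that define $k_l$ by $\varepsilon\sigma_l$, and sum over $l$. This gives a slow family with effect $\varepsilon\sum_l\sigma_lk_l$. Superpose the needles associated with $d$ and $\varsigma$ (none if $d=0$), and call the result $\pi(\sigma)$. By Proposition 3.3 we can fix $\delta$, as small as we like, such that for all $\sigma$

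$$
\Big|\frac{\mathbf E(\pi(\sigma))-\mathbf E^*}{\varepsilon}-d-\sum_l\sigma_lk_l\Big|\le2\varsigma. \tag{A.5}
$$

We now pass to ordinary controls. Choose measurable $v_i^\nu$ with values in $\mathrm U$ and $|v_i^\nu-v_i|\le1/\nu$. Divide $[a,b]$ into $\nu$ equal cells. Divide each cell into consecutive intervals whose lengths are the integrals of the $\theta_i(\sigma)$ over that cell, and use $v_i^\nu$ on the $i$-th interval. The indicator functions $\theta_i^\nu(\sigma)$ obtained in this way depend continuously on $\sigma$ in $\mathrm L^1$. If $\sigma_\nu\to\sigma$, then $\theta_i^\nu(\sigma_\nu)\to\theta_i(\sigma)$ weakly* in $\mathrm L^\infty$.

By (2.2), the operator $\mathrm I^\alpha_{a+}$ sends weakly* convergent sequences to uniformly convergent ones. With the Gronwall lemma, this shows that $x_\pi$ and $\mathbf E(\pi)$ are sequentially continuous when $\xi$ converges, the coefficients converge weakly*, and the controls converge uniformly. Therefore the vector $\mathbf E^\nu(\sigma)$ associated with the ordinary control is continuous in $\sigma$, and it converges to $\mathbf E(\pi(\sigma))$ uniformly in $\sigma$. The states converge uniformly as well. For large $\nu$, inequality (A.5) holds for $\mathbf E^\nu$ with $3\varsigma$ in place of $2\varsigma$.

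The continuous map
$$\sigma\mapsto\frac{\mathbf E^\nu(\sigma)-\mathbf E^*}{\varepsilon}-\sum_l\sigma_l\tau_l$$
is thus within $3\varsigma$ of the affine map $\sigma\mapsto\sum_l\sigma_l(d+k_l-\tau_l)$. By Brouwer's theorem it has a zero. At this zero the cost is strictly smaller than the optimal cost. The terminal constraint holds if $\varepsilon$ was chosen small enough, because $\mathrm S$ is convex. This contradiction proves the claim.

Consequently there is $\lambda\ne0$ with $\langle\lambda,z\rangle\le-\langle\lambda,d\rangle$ for all $z\in\mathcal K-\mathcal T$. This set is invariant under positive dilations. Hence $\langle\lambda,d\rangle\le0$, and $\lambda$ is nonpositive on $\mathcal K$ and nonnegative on $\mathcal T$. The first three conditions of (A.3) follow at once. For the last one, use controls equal to a constant $v$ on an arbitrary measurable set and to $u^*$ elsewhere, with $v$ in a countable dense subset of $\mathrm U$. ∎

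### A.3. Increments of the Hamiltonian

From now on (H2) holds. In Appendices A.3 to A.5, $u^*$ is two-branched at $t_0$. We shrink $J$ so that $\overline J\subset(a,b)$, and fix an open interval $J'\ni t_0$ with $\overline{J'}\subset J$. We extend $\vartheta$ by zero outside $J$ and set
$$Z_\pm=K_\pm*\vartheta,\qquad Z=Z_++Z_-.$$
For a pair $\omega=(\omega_0,\omega_1)$ of points in a fixed bounded subset of $\overline{\mathrm U}$, and for $\Phi\in\{f,\mathbf H,\mathbf G\}$, define
$$\Phi^\omega(t)=\Phi[t,\omega_1]-\Phi[t,\omega_0],\qquad\mathbf A^\omega=\mathbf G^\omega f^\omega,$$
$$d_\omega(t)=|u_0(t)-\omega_0|+|u_1(t)-\omega_1|.$$
We write $\mathbf A(t)$ for $\mathbf A^\omega(t)$ with $\omega=(u_0(t),u_1(t))$. Thus $A_\lambda(t_0)=\langle\lambda,\mathbf A(t_0)\rangle$.

**Lemma A.2.** *For $s,t\in J'$ and $h=|t-s|$,*
$$\mathbf H^\omega(t)-\mathbf H^\omega(s)=\mathbf A^\omega(s)\,(Z(t)-Z(s))+O(\mathcal E),\qquad\mathcal E=h^\gamma+\int_J\kappa_{s,t}\,d_\omega.$$
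*Moreover:*

(a) *$\mathcal E=o(h^\alpha)$ as $s,t\to t_0$ and $\omega\to(u_0(t_0),u_1(t_0))$.*

(b) *$\mathcal E=O(h^\gamma)$ if the branches are Hölder and $\omega_i\in\{u_i(s),u_i(t)\}$ for $i=0,1$.*

*Proof.* The functions $x^*$ and $P$ are $\alpha$-Hölder on $J$. Identity (3.1) and its derivative in $x$ give, for $\Phi\in\{f,\mathbf G\}$ and almost every $\tau\in J$,
$$\Phi[\tau,u^*(\tau)]=\Phi[s,\omega_0]+\vartheta(\tau)\Phi^\omega(s)+O\big(|\tau-s|^\alpha+d_\omega(\tau)\big).$$
Insert this in the integral equations for $x^*$ and $P$, and take increments between $s$ and $t$. The integrals outside $J$ contribute $O(h)$, and so does the term $W_\alpha M_b$. The constant $\Phi[s,\omega_0]$ also contributes $O(h)$, since $K_\pm*\mathbf 1_J$ is smooth in $J$. By (2.3),

$$
\begin{aligned}
x^*(t)-x^*(s)&=f^\omega(s)\,(Z_+(t)-Z_+(s))+O(\mathcal E),\\
P(t)-P(s)&=\mathbf G^\omega(s)\,(Z_-(t)-Z_-(s))+O(\mathcal E).
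\end{aligned} \tag{A.6}
$$

On the other hand, (H2) and Taylor's formula give
$$\mathbf H^\omega(t)-\mathbf H^\omega(s)=(P(t)-P(s))f^\omega(s)+\mathbf G^\omega(s)(x^*(t)-x^*(s))+O(h^{2\alpha}+h).$$
The expansion follows.

For (a), fix $\rho>0$. When $s,t$ are close enough to $t_0$, (2.2) bounds $\int_J\kappa_{s,t}d_\omega$ by $Ch^\alpha\sup_{|\tau-t_0|<\rho}d_\omega(\tau)+C_\rho h$. We pass to the limit and then let $\rho\to0$, using the continuity of the branches at $t_0$. For (b), we use $d_\omega(\tau)\le C(|\tau-s|^\alpha+h^\alpha)$ with (2.2) and (2.3). ∎

Let $E_0=\{t\in J:\vartheta(t)<1\}$ and $E_1=\{t\in J:\vartheta(t)>0\}$. By (3.1) and (A.3), $u_i(t)$ maximizes $H[t,\cdot]$ on $\overline{\mathrm U}$ for almost every $t\in E_i$. Since $\Lambda$ is separable, we can remove a null set from $E_i$ so that this holds for all $t\in E_i$ and all $\lambda\in\Lambda$.

Let $\Sigma$ be the set of $s\in J'$ all of whose neighborhoods meet both $E_0$ and $E_1$ in positive measure. For $s\in\Sigma$, choose a cluster value $\omega_i(s)$ of $u_i(t)$ as $t\to s$ in $E_i$. Then $\omega_i(s)\to u_i(t_0)$ as $s\to t_0$, and $\omega_i(s)=u_i(s)$ if the branches are Hölder. By continuity, both $\omega_0(s)$ and $\omega_1(s)$ maximize $H[s,\cdot]$. With $\omega=\omega(s)$, define
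$$\mathbf w(s)=\mathbf H^{\omega}(s),\qquad\mathbf e_s(t)=(1-\vartheta(t))\mathbf H[t,\omega_0]+\vartheta(t)\mathbf H[t,\omega_1]-\mathbf H[t,u^*(t)].$$

**Lemma A.3.** *Let $s\in\Sigma$, $\omega=\omega(s)$ and $\lambda\in\Lambda$. Then $\langle\lambda,\mathbf w(s)\rangle=0$ and, for almost every $t\in J'$,*
$$|\mathbf e_s(t)|\le Cd_\omega(t),\qquad|\langle\lambda,\mathbf e_s(t)\rangle|\le C|\lambda|\big(|t-s|^\alpha d_\omega(t)+|t-s|\big).$$

*Proof.* The equality holds because both $\omega_i$ are maximizers at $s$. The first inequality follows from (3.1) and (H2).

For the second one, let $t\in E_i$ and $v=u_i(t)$. Since $v$ is a maximizer at $t$ and $\omega_i$ is a maximizer at $s$,
$$0\le H[t,v]-H[t,\omega_i]\le\big(H[t,v]-H[t,\omega_i]\big)-\big(H[s,v]-H[s,\omega_i]\big).$$
Normalize $|\lambda|=1$. The difference $H(x,v,p,p^0,t)-H(x,\omega_i,p,p^0,t)$ is Lipschitz in $t\in J$, and Lipschitz in $(x,p)$ with constant $C|v-\omega_i|$. So the right-hand side is at most $C(|t-s|^\alpha|v-\omega_i|+|t-s|)$. We conclude by (3.1). ∎

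### A.4. Proof of condition (iv)

We first describe the needles. Let $s\in\Sigma$ and $\omega=\omega(s)$. Let $N\subset J'$ be a measurable set within distance $r$ of $s$. Let $\eta$ be a measurable *profile* that vanishes outside $N$ and satisfies $0\le\vartheta+\eta\le1$. On $N$ we use the constant controls $\omega_0,\omega_1$ with coefficients $1-\vartheta-\eta$ and $\vartheta+\eta$. Then
$$\Delta\mathbf H=\eta\mathbf H^\omega+\mathbf 1_N\mathbf e_s,\qquad\Delta\Phi=\eta\,\Phi^\omega(s)+\mathbf 1_N\,O(r^\alpha+d_\omega)\quad\text{for }\Phi\in\{f,\mathbf G\}.$$
By (3.3), the effect of this perturbation is

$$
\mathbf D=\int\eta\,\mathbf H^\omega+\int_N\mathbf e_s+\tfrac12K(\eta,\eta)\,\mathbf A^\omega(s)+O\Big(r^{1+\alpha}\big(r^\alpha+\sup_Nd_\omega\big)\Big). \tag{A.7}
$$

We argue by contradiction. Suppose that $t_0$ is not elementary and that $A_\lambda(t_0)>0$ for all $\lambda\in\Lambda$. By Proposition A.1, it suffices to find an attainable vector $d$ with $\langle\lambda,d\rangle>0$ for all $\lambda\in\Lambda$.

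**Step 1. Two close points of $\Sigma$ give an improving needle.** Let $s_k<s_k'$ be points of $\Sigma$ tending to $t_0$, and put $\delta_k=s_k'-s_k$. Define $\vartheta_k(\tau)=\vartheta(s_k+\delta_k\tau)$ and
$$\psi_k(\tau)=\frac{Z(s_k+\delta_k\tau)-Z(s_k)}{\delta_k^\alpha}=\int_{\mathbb R}\big(K(\tau-\sigma)-K(\sigma)\big)\vartheta_k(\sigma)\,d\sigma.$$
Along a subsequence, $\vartheta_k$ converges weakly* in $\mathrm L^\infty(\mathbb R)$ to some $\vartheta_\infty$ with values in $[0,1]$. The kernel in this formula has $\mathrm L^1$ norm $C|\tau|^\alpha$. Hence $\psi_k$ converges pointwise, with locally uniform bounds, to the function $\psi$ given by the same formula with $\vartheta_\infty$.

We show that $\psi(1)=0$. Fix $\lambda\in\Lambda$. For the pair $\omega=(\omega_0(s_k),\omega_1(s_k'))$, maximality gives
$$\langle\lambda,\mathbf H^\omega(s_k)\rangle\le0\le\langle\lambda,\mathbf H^\omega(s_k')\rangle.$$
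By Lemma A.2(a), $A_\lambda(t_0)\psi(1)\ge0$. The pair $(\omega_0(s_k'),\omega_1(s_k))$ gives the opposite inequality. Since $A_\lambda(t_0)>0$, we get $\psi(1)=0$.

Lemma B.1 now provides a function $\zeta$, supported in some interval $[-R,R]$, such that $0\le\vartheta_\infty+\zeta\le1$ and
$$Q:=\int\zeta\psi+\tfrac12K(\zeta,\zeta)>0.$$
Put $\zeta_k=(\vartheta_\infty+\zeta-\vartheta_k)\mathbf 1_{[-R,R]}$. Then $\zeta_k\to\zeta$ weakly*, and $K*\zeta_k\to K*\zeta$ pointwise and boundedly. Therefore
$$\int\zeta_k\psi_k+\tfrac12K(\zeta_k,\zeta_k)\to Q.$$

We use the needle with base point $s_k$, set $N_k=[s_k-R\delta_k,s_k+R\delta_k]$ and profile $\eta_k(t)=\zeta_k((t-s_k)/\delta_k)$. It is a needle at $t_0$. By (A.7) and Lemma A.2(a), its effect is

$$
\mathbf D=m_k\,\mathbf w(s_k)+\int_{N_k}\mathbf e_{s_k}+\varepsilon_k\big(Q\,\mathbf A(t_0)+o(1)\big),\qquad m_k=\int\eta_k=O(\delta_k). \tag{A.8}
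$$

**Step 2. The free endpoint case.** Near any point of $J'\setminus\Sigma$, the weight is a.e. equal to $0$ or a.e. equal to $1$. Since $t_0$ is not elementary, connectedness shows that $\Sigma\setminus\{t_0\}$ accumulates at $t_0$. So Step 1 applies.

By (A.4) and Lemma A.3, we have $\mathbf w(s_k)=0$ and $\int_{N_k}\mathbf e_{s_k}=o(\varepsilon_k)$. Thus $Q\,\mathbf A(t_0)$ is attainable, which is the desired contradiction.

In the remaining steps the terminal constraints are general and the branches are Hölder. Then $\mathbf A$ is continuous, and $\mathbf w(s)=\mathbf H[s,u_1(s)]-\mathbf H[s,u_0(s)]$ extends continuously to $J'$. The unit multipliers form a compact set. So we can shrink $J'$ to have $\langle\lambda,\mathbf A(s)\rangle>0$ for all $s\in J'$ and all $\lambda\in\Lambda$.

Lemma A.3 now gives $|\mathbf e_s(t)|\le C|t-s|^\alpha$ and $|\langle\lambda,\mathbf e_s(t)\rangle|\le C|\lambda||t-s|^\gamma$. Consequently, if $s_k\in\Sigma$ and $N_k$ lies within distance $O(\delta_k)$ of $s_k$, then along a subsequence

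$$
\frac1{\varepsilon_k}\int_{N_k}\mathbf e_{s_k}\to\mathbf e_\infty,\qquad\text{with }\langle\lambda,\mathbf e_\infty\rangle=0\text{ for all }\lambda\in\Lambda. \tag{A.9}
$$

**Step 3. The weight takes only the values $0$ and $1$ on $J'$, almost everywhere.** Otherwise there is a Lebesgue point $s\in J'$ of $\vartheta$ with $0<\vartheta(s)<1$. It belongs to $\Sigma$. Fix $0<c<\min(\vartheta(s),1-\vartheta(s))$ and a sequence $\delta_k\to0$. On $N_k=[s-\delta_k,s+\delta_k]$ take the profile
$$\eta_k(t)=\overline\vartheta_k-\vartheta(t)+c\operatorname{sign}(t-s),$$
where $\overline\vartheta_k$ is the mean of $\vartheta$ on $N_k$. This profile is admissible for large $k$, and its integral is zero.

We rescale around $s$ as in Step 1. The rescaled weights converge weakly* to a constant, so $\psi=0$. The rescaled profiles converge to $\zeta=c(\mathbf 1_{[0,1]}-\mathbf 1_{[-1,0]})$, and
$$Q':=\tfrac12K(\zeta,\zeta)=\frac{c^2\,(4-2^{1+\alpha})}{\Gamma(2+\alpha)}>0.$$
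By (A.7), Lemma A.2(b) and (A.9), the vector $Q'\mathbf A(s)+\mathbf e_\infty$ is attainable. Every multiplier is positive on it, which contradicts Proposition A.1.

**Step 4. Points at which mass can be added or removed.** Let $T$ be the set of points of $J'$ at which the function $t\mapsto\int_{t_0}^t(2\vartheta-1)$ has a local extremum. A continuous function without local extremum on an open interval is monotone there. So, by Step 3, $\vartheta$ is a.e. constant on every open subinterval of $J'$ that misses $T$. Since $t_0$ is not elementary, $T\setminus\{t_0\}$ accumulates at $t_0$.

Let $s\in T$. For small $r$, one of the integrals of $2\vartheta-1$ over $(s-r,s)$ and $(s,s+r)$ is nonnegative and the other is nonpositive. Hence each of the sets $\{\vartheta=0\}$ and $\{\vartheta=1\}$ has measure at least $r/2$ in $(s-r,s+r)$. In particular $T\subset\Sigma$.

Given a real number $\mu$ with $|\mu|$ small, we can therefore choose $N\subset(s-2|\mu|,s+2|\mu|)$ of measure $|\mu|$, on which $\vartheta=0$ if $\mu>0$ and $\vartheta=1$ if $\mu<0$. By (A.7), the profile $\operatorname{sign}(\mu)\mathbf 1_N$ has effect

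$$
\mathbf D=\mu\,\mathbf w(s)+O(|\mu|^{1+\alpha}). \tag{A.10}
$$

The admissible size of $\mu$ depends on $s$, but the constant in (A.10) does not.

**Step 5. Cancellation of the term of order $\delta_k$.** The spaces
$$V_\rho=\operatorname{span}\{\mathbf w(s):s\in T,\ 0<|s-t_0|<\rho\}\subset\mathbb R^{1+j}$$
are nested. They are thus equal to a fixed space $V$ for all small $\rho$. Fix distinct points $t_1,\dots,t_q\in T\setminus\{t_0\}$, possibly with $q=0$, such that the vectors $\mathbf w(t_l)$ form a basis of $V$.

Apply Step 1 with $s_k,s_k'\in T\setminus\{t_0\}$, and extract a subsequence satisfying (A.9). We show that
$$d=Q\,\mathbf A(t_0)+\mathbf e_\infty$$
is attainable.

Let $\nu\ge1$. Choose $\nu$ further distinct points $t_{q+1},\dots,t_{q+\nu}$ of $T\setminus\{t_0\}$. If they are close enough to $t_0$ and $k$ is large, then the vector
$$\mathbf w(s_k)-\frac1\nu\sum_{l>q}\mathbf w(t_l)$$
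belongs to $V$. By continuity of $\mathbf w$ it is also as small as we wish. We can therefore fix these points so that, for large $k$,
$$\mathbf w(s_k)=\sum_{l=1}^{q+\nu}c_{l,k}\,\mathbf w(t_l),\qquad|c_{l,k}|\le\frac1\nu.$$

At each $t_l$ we place the needle of Step 4 with $\mu=-m_kc_{l,k}$. This is possible for large $k$, since the points $t_l$ are fixed and $m_k\to0$. The leading terms in (A.10) cancel the term $m_k\mathbf w(s_k)$ of (A.8) exactly. So the sum of the effects of all $q+\nu+1$ needles differs from $\varepsilon_kd$ by at most
$$C\,\frac{q+\nu}{\nu^{1+\alpha}}\,\varepsilon_k+o(\varepsilon_k),$$
where $C$ does not depend on $\nu$. Since $\nu$ is arbitrary, $d$ is attainable.

Finally, $\langle\lambda,d\rangle=Q\,A_\lambda(t_0)>0$ for all $\lambda\in\Lambda$. This contradicts Proposition A.1 and proves (iv). ∎

### A.5. Proof of condition (v)

Let $A_\lambda(t_0)<0$. Shrink $J'$ so that, for some $c>0$, one has $\langle\lambda,\mathbf A^\omega(t)\rangle\le-c$ whenever $t\in J'$ and $\omega_i\in u_i(J')$. Let $0\le\chi\le1$ be smooth, compactly supported in $J'$, and equal to $1$ near $t_0$. For small $h>0$, put
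$$Y=K*(\chi\vartheta),\qquad\eta_h(t)=\chi(t)\big(\vartheta(t+h)-\vartheta(t)\big).$$
The increment $(\chi\vartheta)(\cdot+h)-\chi\vartheta$ differs from $\eta_h$ by a function of size $O(h)$ with bounded support. Hence

$$
K*\eta_h=Y(\cdot+h)-Y+O(h)\quad\text{uniformly on }\mathbb R. \tag{A.11}
$$

Since $|\chi(\tau)-\chi(t)|\le C|\tau-t|$, the second estimate in (2.3) gives, for $t\in\operatorname{supp}\chi$,

$$
Y(t+h)-Y(t)=\chi(t)\big(Z(t+h)-Z(t)\big)+O(h). \tag{A.12}
$$

For almost every $t$ with $\eta_h(t)>0$, we have $t\in E_0$ and $t+h\in E_1$. With $\omega=(u_0(t),u_1(t+h))$, maximality and Lemma A.2(b) yield
$$0\le\langle\lambda,\mathbf H^\omega(t+h)-\mathbf H^\omega(t)\rangle=\langle\lambda,\mathbf A^\omega(t)\rangle\big(Z(t+h)-Z(t)\big)+O(h^\gamma).$$
Thus $Z(t+h)-Z(t)\le Ch^\gamma$. By (A.11) and (A.12), $K*\eta_h\le Ch^\gamma$ almost everywhere on $\{\eta_h>0\}$. Lemma B.2 extends this bound to all of $\mathbb R$.

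On $\{\eta_h<0\}$ we use the pair $(u_0(t+h),u_1(t))$ and apply Lemma B.2 to $-\eta_h$. This gives $K*\eta_h\ge-Ch^\gamma$ on $\mathbb R$.

By (A.11), the bounded function $Y$ is $\gamma$-Hölder on $\mathbb R$. By (2.4) and the mapping property recalled after it, $\chi\vartheta$ agrees a.e. with a $(\gamma-\alpha)$-Hölder function. Since $\gamma<\min(2\alpha,1)$ is arbitrary, (v) follows. ∎

### A.6. Proof of Proposition 3.6

(a) Let $v_0$ be the left limit and $v_1$ the right limit. We may assume $v_0\neq v_1$. By Remark 3.2, $u^*$ is two-branched at $t_0$ with $\vartheta=\mathbf 1_{J\cap(t_0,\infty)}$. A direct integration gives
$$Z(t_0+h)-Z(t_0-h)=\frac{2h^\alpha}{\Gamma(1+\alpha)}+O(h).$$
For almost every small $h$, the pair $\omega=(u_0(t_0-h),u_1(t_0+h))$ satisfies $\langle\lambda,\mathbf H^\omega(t_0+h)-\mathbf H^\omega(t_0-h)\rangle\ge0$. We divide by $h^\alpha$ and apply Lemma A.2(a).

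(b) The uniqueness of the multiplier was shown in Appendix A.2. By Remark 3.2 and (iv), the instant $t_0$ is elementary. So $u^*$ agrees on each side of $t_0$ with a branch that is continuous at $t_0$.

(c) Let $\bar u=u^*(t_0)$ and $t=t_0+h$ with $h>0$. As in the proof of (A.6),
$$|x^*(t)-x^*(t_0)|+|P(t)-P(t_0)|\le Ch^\gamma+C\int_a^b\kappa_{t_0,t}\,|u^*-\bar u|.$$
The last integral is $o(h^\alpha)$. Indeed, after the substitution $\tau=t_0+h\sigma$, the kernel becomes $h^\alpha$ times a fixed integrable function, while $|u^*-\bar u|$ tends to zero weakly* because $t_0$ is a Lebesgue point. Hence $H[t,w]-H[t_0,w]=o(h^\alpha)$, uniformly for bounded $w$.

Since $H[t_0,v]\ge H[t_0,u^*(t)]$, it follows that
$$0\le H[t,u^*(t)]-H[t,v]\le o(h^\alpha)\quad\text{for almost every }t.$$
Consider the needle that uses $v$ on $[t_0,t_0+\delta]$. By (A.4), the first integral in (3.3) is $o(\varepsilon)$. By the Lebesgue point property, the second one equals
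$$\frac{\varepsilon}{\Gamma(2+\alpha)}\big(\mathbf G[t_0,v]-\mathbf G[t_0,\bar u]\big)\big(f[t_0,v]-f[t_0,\bar u]\big)+o(\varepsilon).$$
Proposition A.1 gives $A_\lambda(t_0;v,\bar u)\le0$. ∎

## Appendix B. Two technical results

The first lemma says that a weight on the whole line can be improved as soon as its potential takes the same value at two points.

**Lemma B.1.** *Let $\vartheta:\mathbb R\to[0,1]$ be measurable, and let*
$$\psi(\tau)=\int_{\mathbb R}\big(K(\tau-\sigma)-K(\sigma)\big)\vartheta(\sigma)\,d\sigma.$$
*If $\psi(1)=0$, then there is a measurable function $\zeta$ with compact support such that $0\le\vartheta+\zeta\le1$ and $\int\zeta\psi+\frac12K(\zeta,\zeta)>0$.*

*Proof.* Suppose instead that

$$
\int\zeta\psi+\tfrac12K(\zeta,\zeta)\le0\quad\text{for all compactly supported }\zeta\text{ with }0\le\vartheta+\zeta\le1. \tag{B.1}
$$

Fix $h>0$. The translated pair $\vartheta_h=\vartheta(\cdot+h)$, $\psi_h=\psi(\cdot+h)$ also satisfies (B.1). Let $w=\vartheta_h-\vartheta$, with positive and negative parts $w_+,w_-$. Then $|w|\le1$, and the integral of $w$ over any bounded interval has modulus at most $h$. A change of variable gives, locally uniformly in $\tau$,

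$$
\psi_h(\tau)-\psi(\tau)=\lim_{R\to\infty}\int_{-R}^RK(\tau-\sigma)w(\sigma)\,d\sigma, \tag{B.2}
$$

because the boundary terms are $O(hR^{\alpha-1})$.

*Step 1. Comparison with the translate.* Let $I=(l,r)$ be a bounded interval, and let $w^\pm=w_\pm\mathbf 1_I$. Apply (B.1) to $\vartheta$ with $\zeta=w^+$ and $\zeta=-w^-$. Apply it to $\vartheta_h$ with $\zeta=-w^+$ and $\zeta=w^-$. These four choices are admissible, since on $I$ they produce $\max(\vartheta,\vartheta_h)$ or $\min(\vartheta,\vartheta_h)$. Adding the four inequalities, we obtain
$$K(w^+,w^+)+K(w^-,w^-)\le\int_Iw\,(\psi_h-\psi).$$
We subtract $K(w\mathbf 1_I,w\mathbf 1_I)$ from both sides and use (B.2):

$$
2K(w^+,w^-)\le\lim_{R\to\infty}K\big(w\mathbf 1_I,\ w\mathbf 1_{(-R,R)\setminus I}\big). \tag{B.3}
$$

*Step 2. The boundary terms.* With $c_\alpha=1/(\Gamma(\alpha)\Gamma(1-\alpha))$, we have $K(t)=c_\alpha\int_0^\infty e^{-\rho|t|}\rho^{-\alpha}d\rho$. Therefore
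$$K(w\mathbf 1_I,w\mathbf 1_{(r,R)})=c_\alpha\int_0^\infty\rho^{-\alpha}\Big(\int_l^re^{-\rho(r-\tau)}w(\tau)\,d\tau\Big)\Big(\int_r^Re^{-\rho(\sigma-r)}w(\sigma)\,d\sigma\Big)d\rho.$$
By the second mean value theorem, each inner integral has modulus at most $h$. Each is also bounded by
$$n_r(\rho):=\int_{\mathbb R}e^{-\rho|\tau-r|}|w(\tau)|\,d\tau\le\frac2\rho.$$
The same argument applies at $l$. So (B.3) gives

$$
2K(w^+,w^-)\le\mathcal B(l)+\mathcal B(r),\qquad\mathcal B(r):=c_\alpha\int_0^\infty\rho^{-\alpha}\min\big(h,n_r(\rho)\big)^2d\rho. \tag{B.4}
$$

The integrand is at most $\rho^{-\alpha}\min(h,2/\rho)^2$, which is integrable because $\alpha<1$. Thus $\mathcal B$ is bounded. Letting $I$ increase to $\mathbb R$, we get $K(w_+,w_-)<\infty$.

*Step 3. The function $w$ has one sign.* Suppose that neither $w_+$ nor $w_-$ vanishes almost everywhere. Then $(K*w_\pm)(\tau)\ge c(1+|\tau|)^{\alpha-1}$ for some $c>0$. The finiteness of $K(w_+,w_-)$ therefore gives
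$$\int_{\mathbb R}|w(\tau)|(1+|\tau|)^{\alpha-1}d\tau<\infty.$$
By Fubini's theorem, $\int_{\mathbb R}n_r(1)(1+|r|)^{\alpha-1}dr<\infty$ as well. The function $(1+|r|)^{\alpha-1}$ is integrable on neither half-line. Hence there are $l_k\to-\infty$ and $r_k\to+\infty$ with $n_{l_k}(1)\to0$ and $n_{r_k}(1)\to0$.

The corresponding translates of $w$ tend to zero in $\mathrm L^1_{\rm loc}$ and are bounded. So $n_{l_k}(\rho)$ and $n_{r_k}(\rho)$ tend to zero for every $\rho>0$. By dominated convergence, $\mathcal B(l_k)+\mathcal B(r_k)\to0$. Then (B.4) gives $K(w_+,w_-)=0$, which is impossible since $K>0$ off the origin.

*Step 4. Conclusion.* We have shown that $\vartheta(\cdot+h)-\vartheta$ has one sign for each $h>0$. Take $h=1$ and $\tau=0$ in (B.2). The left-hand side is $\psi(1)-\psi(0)=0$, so $w=0$ and $\vartheta$ is $1$-periodic.

For any other $h$, the function $w$ is then periodic with zero mean and has one sign, so it vanishes. Hence $\vartheta$ is a.e. constant. It follows that $\psi=0$, because $\sigma\mapsto K(\tau-\sigma)-K(\sigma)$ is integrable and odd about $\tau/2$. One of the functions $(1-\vartheta)\mathbf 1_{[0,1]}$ and $-\vartheta\mathbf 1_{[0,1]}$ is nonzero, and it violates (B.1). ∎

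The second lemma is a form of the classical domination principle for Riesz potentials [8]. We include a short proof.

**Lemma B.2.** *Let $\eta$ be bounded and measurable with compact support, and let $M\ge0$. If $K*\eta\le M$ almost everywhere on $\{\eta>0\}$, then $K*\eta\le M$ on $\mathbb R$.*

*Proof.* The function $V=K*\eta$ is uniformly continuous and tends to zero at infinity. Suppose that $\max V>M$. Let $\eta_\rho$ be the mollification of $\eta$ by a nonnegative kernel supported in $[-\rho,\rho]$. Then $V_\rho=K*\eta_\rho$ converges uniformly to $V$.

For small $\rho$, the smooth function $V_\rho$ has a positive global maximum at some point $t_\rho$, and $V>M$ on $[t_\rho-\rho,t_\rho+\rho]$. By assumption, $\eta\le0$ almost everywhere on that interval. So $\eta_\rho(t_\rho)\le0$. On the other hand, (2.4) shows that $\eta_\rho(t_\rho)$ is a positive multiple of
$$\int_{\mathbb R}\frac{V_\rho(t_\rho)-V_\rho(\tau)}{|t_\rho-\tau|^{1+\alpha}}\,d\tau,$$
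which is positive. This is a contradiction. ∎
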